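\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mml}{\ensuremath{\mu\mathsf{GML}}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\reg}[1]{\mathit{#1}}
\newcommand{\Res}{\reg{Res}}
\newcommand{\Bad}{\reg{Bad}}
\newcommand{\Done}{\reg{Done}}
\newcommand{\prog}[1]{\textnormal{\textsc{#1}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Halting Recurrent GNNs Express the Graded $\mu$-Calculus\\ with $O(\log^* n)$ Bits per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
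Recurrent graph neural networks (GNNs) repeat one message-passing layer until a stopping condition is met. Bollen, Van den Bussche, Vansummeren and Virtema showed that, with sum aggregation, ReLU and a global halting condition, they express the whole graded modal $\mu$-calculus without knowing the number $n$ of nodes. Their network keeps iteration counters in every node, which takes $\Omega(\log n)$ bits. We prove that $O(\log^* n)$ bits per node suffice, in the same model, on all finite directed graphs, and still within polynomially many iterations. The proof shows that whenever a fixpoint iteration runs out of time, its stages can serve as the cells of a binary counter spread over the graph. This counter times an exponentially longer attempt. We repeat the step in an algorithm that spends a constant number of bits per repetition, and implement the algorithm in a GNN of fixed dimension.
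\end{abstract}

\section{Introduction}

A graph neural network (GNN) keeps a vector of numbers in each node of a graph. In its basic form it updates this vector by feeding it, together with the sum of the vectors of the neighbours, to a ReLU network. The node classifiers that can be computed in this way are closely tied to modal logic. With a fixed number of updates one obtains every classifier of graded modal logic \cite{barcelo}; see \cite{survey} for a survey.

For recurrent GNNs the natural yardstick is the graded $\mu$-calculus \mml. Bollen, Van den Bussche, Vansummeren and Virtema \cite{bollen} introduced \emph{halting} recurrent GNNs, which stop as soon as all nodes raise a halting bit. Their main result \cite[Theorem~5.1]{bollen} is that every \mml{} sentence is expressible by such a network with sum aggregation and ReLU. The network is not told the number $n$ of nodes, and it stops after polynomially many iterations. It iterates every fixpoint $k$ times, for $k=1,2,\dots$, until the result is stable. Each node therefore stores numbers as large as $n$, although the formula itself only asks for a few truth values per node.

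How much of this memory is needed? We show that almost all of it can be dispensed with. \emph{Every \mml{} sentence is expressible by a halting recurrent GNN whose features are numbers in $[0,1]$ with $O(\log^* n)$ binary digits} (Theorem~\ref{thm:main}). Here $\log^*$ is the iterated logarithm. The other guarantees of \cite{bollen} are kept: one network of fixed dimension, sum aggregation, ReLU, no knowledge of $n$, all directed graphs of any degree, and polynomially many iterations. The gain is not a matter of encoding, since the number of different vectors that a node takes drops from at least $n$ to $2^{O(\log^* n)}$. The same bounds hold when sentences may be prefixed with a global modality, which goes beyond \mml{} (Corollary~\ref{cor:global}).

The difficulty is that a node with so little memory cannot count iterations (Proposition~\ref{prop:periodic}), so the counters must be spread over many nodes. The graph, however, is anonymous and directed. A node sees only a sum over its successors, and it may never hear from the nodes that read it. In particular, a node cannot ask other nodes to store something on its behalf.

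The proof has three steps. First, suppose that some fixpoint is still changing after $m$ iterations. Its stages then form $m$ disjoint layers of nodes. Nested fixpoints produce many overlapping systems of layers, and we show how every node can choose among them, without feedback, so that an $m$-bit counter results wherever one is needed. A node never stores its position in this counter; the position is recomputed at each access. Second, we let the counter drive a new evaluation with $2^{\Omega(m)}$ iterations per fixpoint. Repeating this gives the \emph{tower algorithm}, which has at most $1+\log^* n$ levels and uses a constant number of bits per node and level. Third, all levels must run at once over messages of fixed dimension. We interleave them in the order in which discs move in the Tower of Hanoi.

After a review of earlier work in Section~\ref{sec:related} and notation in Section~\ref{sec:prelim}, Section~\ref{sec:gnn} recalls the model and defines precision. Section~\ref{sec:main} contains the construction, and Section~\ref{sec:conclusion} lists open questions.

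\section{Related work}\label{sec:related}

The closest result is the theorem of Bollen et al.\ \cite{bollen}. From it we take the model, and the plan of cutting off all fixpoints at a common bound and letting the halting condition certify stability. Bollen and Vansummeren \cite{bv} show that on undirected graphs the network can be made to converge. Their network simulates that of \cite{bollen} and inherits its counters. Pflueger et al.\ \cite{pflueger} allow arbitrary aggregation and combination functions and do not guarantee termination. Rosenbluth and Grohe \cite{rg} prove computational completeness when $n$ is part of the input. We know of no earlier translation of all of \mml{} on directed graphs that uses $o(\log n)$ bits per node.

Several models with finitely many states have been matched with other logics. Reiter \cite{reiter} characterises the least-fixpoint fragment of the $\mu$-calculus by asynchronous distributed automata. Ahvonen et al.\ \cite{ahvonen} characterise floating-point GNNs that accept by visiting a designated vector; their logic is incomparable with \mml. Bonet \cite{bonet} characterises a class of converging networks with finitely many limit vectors by Boolean combinations of reachability and safety properties.

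Spreading a counter over many nodes is a known device in self-stabilisation. Awerbuch and Ostrovsky \cite{ao} apply it recursively to reach $O(\log^* n)$ bits per edge; see also \cite{il,bt,bgz}. Those protocols use two-way links, which we do not have. A hierarchy in which each level supports a larger copy of the same program is reminiscent of G\'acs \cite{gacs}. Instructions are passed on with serial numbers modulo~3, as is usual for synchronisers \cite{awerbuch}. Visiting the $k$-th storage cell at intervals exponential in $k$ is familiar from real-time counter simulations \cite{sv}, and our encoding of stacks is that of Siegelmann and Sontag \cite{ss}. We prove the forms of these tools that we use.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We put $[m]=\{0,\dots,m-1\}$ and write $\oplus$ for exclusive or. Logarithms are binary, and $\log^* n$ is the number of times $\log$ must be applied to $n$ to get a value at most~$1$.

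\medskip\noindent\textbf{Graphs.} Graphs are finite, nonempty and directed. Each node is labelled by a subset of a fixed finite set of propositions. If $(v,u)$ is an edge, then $u$ is a \emph{successor} of $v$ and $v$ a \emph{predecessor} of $u$. A node $v$ \emph{reaches} a set $A$ if some path, possibly of length~$0$, leads from $v$ into $A$, and $\dist(v,A)$ is the least length of such a path. A set is \emph{closed} if it contains all successors of its elements. Nodes read their successors, so information from $A$ travels to the nodes that reach $A$.

\medskip\noindent\textbf{Graded modal $\mu$-calculus.} Formulae of \mml{} are given by
\[
\varphi::=p\mid\neg p\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_j\varphi\mid\Box_j\varphi\mid\mu X.\varphi\mid\nu X.\varphi\qquad(j\ge1).
\]
The formula $\Diamond_j\psi$ holds if at least $j$ successors satisfy $\psi$, and $\Box_j\psi$ holds if fewer than $j$ violate it. We abbreviate $\Diamond_1$ to $\Diamond$. The binders $\mu$ and $\nu$ denote least and greatest fixpoints. We write $\sem{\alpha}{V}$ for the set of nodes that satisfy $\alpha$ under the valuation $V$. If $W$ is closed, then $\sem{\alpha}{V}\cap W$ depends only on the restriction of $V$ to $W$.

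Subformulae are understood as occurrences, and no variable is bound twice. A sentence has a \emph{canonical valuation} $V^*$, defined from the outermost binder inwards by $V^*(X)=\sem{\alpha}{V^*}$, where $\alpha$ is the subformula that binds $X$.

\section{Halting recurrent GNNs and their precision}\label{sec:gnn}

\begin{definition}[\cite{bollen}]
A \emph{simple recurrent GNN} of dimension $q$ consists of a map $\prog{In}$ from node labels to $\mathbb R^q$, a feedforward ReLU network $F\colon\mathbb R^{2q}\to\mathbb R^q$, a halting coordinate and an output coordinate. On a graph $G$ it computes
\[
H_0(v)=\prog{In}(G(v)),\qquad H_{i+1}(v)=F\Big(H_i(v),\sum_{u\text{ successor of }v}H_i(u)\Big).
\]
Its \emph{complete run} ends at the first $i$ for which the halting coordinate is positive at every node. The selected nodes are those whose output coordinate is then positive. The GNN is \emph{halting} if it has a complete run on every graph.
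\end{definition}

\begin{definition}
A halting recurrent GNN has \emph{precision} $s(n)$ if, in its complete run on any graph with at most $n$ nodes, every coordinate of every $H_i(v)$ is an integer multiple of $2^{-s(n)}$ of absolute value at most $2^{s(n)}$.
\end{definition}

A node then takes at most $2^{O(s(n))}$ different vectors. Consider $\mu X.(p\vee\Diamond X)$ on a path of $n$ nodes of which only the last satisfies $p$. In the network of \cite{bollen}, each node stores the bounds $1,2,\dots,n$ in turn. That network thus needs precision $\Omega(\log n)$, however its vectors are encoded. The same holds for every construction in which nodes keep counting on their own.

\begin{proposition}\label{prop:periodic}
If a halting recurrent GNN of precision $o(\log n)$ defines $\mu X.(p\vee\Diamond X)$, then on every graph $G$ the infinite sequence $H_0,H_1,\dots$ is eventually periodic.
\end{proposition}
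\begin{proof}
Add to $G$ two disjoint paths of length $j$ with empty labels, except that one of them ends in a node labelled $p$. Their first nodes have equal vectors before iteration $j$ and need different outputs. So the complete run lasts at least $j$ iterations. Its restriction to the fixed graph $G$ takes $j^{o(1)}$ values, and hence repeats a value when $j$ is large.
\end{proof}

\section{From $\mu$-calculus to recurrent GNNs of low precision}\label{sec:main}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
For every \mml{} sentence $\varphi$ there is a simple halting recurrent GNN that selects exactly the nodes satisfying $\varphi$, has precision $O(\log^* n)$, and halts within $n^{O(1)}$ iterations on graphs with $n$ nodes. All its features lie in $[0,1]$. The constants depend only on $\varphi$.
\end{theorem}

Section~\ref{sec:layers} writes the approximate evaluation of $\varphi$ as a program over Boolean registers whose loops are controlled from outside. Section~\ref{sec:counter} shows that, where this evaluation fails, such a program can keep a counter that controls much longer loops. Section~\ref{sec:tower} assembles these programs into the tower algorithm, and Section~\ref{sec:implement} turns the algorithm into a GNN.

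We fix $\varphi$ and a number $d\ge1$ such that $\varphi$ has at most $d$ fixpoint subformulae. We put $c=2d+8$ and $D=2c+2$.

\subsection{Approximations and layers}\label{sec:layers}

A program runs on a graph $G$ with a set $S$ of \emph{sources} and a set $U\supseteq S$ of \emph{members}. The flags $\reg{src}$ and $\reg{mem}$ mark these sets. Every source $v$ has an \emph{entry delay} $e(v)\in\mathbb N$, whose purpose will appear in Section~\ref{sec:tower}. There are two parameters: a truth value $\reg{final}$, and a \emph{bound} $m$, which is a power of two above a threshold depending only on $\varphi$.

Each node has finitely many Boolean registers, among them $Z$ and one register $\Res_\alpha$ for each subformula $\alpha$. Only members execute instructions. At a non-member the registers $\Res_\alpha$ have fixed values and all other registers are $0$. There are three kinds of instruction.
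\begin{itemize}
\item An \emph{assignment} $X:=\theta$ is executed by all members in parallel. Here $\theta$ is a Boolean combination of propositions, registers, $\reg{src}$, tests $[e=i]$ and formulae $\Diamond_j\chi$. In a test, $i$ is a loop variable, and the test is false at non-sources. The formula $\chi$ is a Boolean combination of $\reg{mem}$ and registers other than $X$.
\item \prog{Invite} adds to $U$ every node that has a successor with $Z=1$.
\item \prog{Post} changes no register. It will pass data to the next level.
\end{itemize}
A \emph{program} is a sequence of instructions and loops ``for $i<m$ do $P$'', where $P$ is again a program. Loops are nested at most $c$ deep. Every instruction has a \emph{guard} and is skipped if the guard is false. A guard is a Boolean combination of the following \emph{atoms}:
\begin{itemize}
\item $\reg{final}$;
\item ``bit $j$ of $i$ is $1$'', for loop variables $i$ and $j$;
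\item linear inequalities in $m$ and the loop variables, whose coefficients and constant term are integers between $-D$ and $D$.
\end{itemize}
An assignment such as $X:=X\vee\Diamond X$ abbreviates two assignments through a scratch register. Placed inside $j$ nested loops, it \emph{floods} $X$ to distance $m^j$ in the induced subgraph $G[U]$.

We use two programs for evaluation. The first is
\[
\prog{Grow}:\qquad Z:=\reg{src};\quad\text{for }i<m\text{ do if }i>0\text{ then }\{\prog{Invite};\ Z:=Z\vee\Diamond Z\}.
\]
After iteration $i$, the register $Z$ marks the nodes within distance $i$ of $S$ in $G$. We run \prog{Grow} only when all members are at distance less than $m$ from $S$. Afterwards, therefore, $U=\{v\mid\dist(v,S)<m\}$.

The second program, $\prog{Eval}(\alpha)$, has a register for each variable and leaves its result in a register $R_\alpha$. For literals and variables it is $R_\alpha:=\alpha$. For $\wedge$ and $\vee$ it evaluates both arguments and combines the results. For $\Diamond_j\psi$ and $\Box_j\psi$ it runs $\prog{Eval}(\psi)$ and assigns $\Diamond_j\chi$ and $\neg\Diamond_j\neg\chi$, respectively, where
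\[
\chi=(\reg{mem}\wedge R_\psi)\vee(\neg\reg{mem}\wedge\Res_\psi).
\]
For $\alpha=\mu X.\psi$ it is
\begin{align*}
&X:=0;\\
&\text{for }i<m\text{ do }\{\prog{Eval}(\psi);\ \text{if }i=m-1\text{ then }\Bad:=\Bad\vee(X\oplus R_\psi);\ X:=R_\psi\};\\
&R_\alpha:=X,
\end{align*}
and for $\nu X.\psi$ it starts with $X:=1$ instead. An \emph{attempt} is an execution of $\prog{Grow};\ \Bad:=0;\ \prog{Eval}(\varphi)$.

The next lemma lets an attempt build on answers that non-members found earlier. It combines the stability test of \cite{bollen} with a form of Beki\'c's principle \cite{an}.

\begin{lemma}\label{lem:correct}
Consider an attempt, and sets $W\subseteq U$ and $W'$ disjoint from $U$ such that $W'$ and $W\cup W'$ are closed. Suppose that $\Res_\alpha$ agrees with $\sem{\alpha}{V^*}$ on $W'$ for all $\alpha$, and that the attempt ends with $\Bad=0$ on $W$. Then it ends with $R_\alpha$ agreeing with $\sem{\alpha}{V^*}$ on $W$ for all $\alpha$.
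\end{lemma}
\begin{proof}
Call a valuation $V$ \emph{admissible} if it agrees with $V^*$ outside $W$. Since $W'$ is closed, $\sem{\alpha}{V}$ then agrees with $\sem{\alpha}{V^*}$, and so with $\Res_\alpha$, on $W'$. We show by induction on $\alpha$: if a call of $\prog{Eval}(\alpha)$ starts with the registers of the free variables agreeing on $W$ with an admissible $V$, then it ends with $R_\alpha$ agreeing with $\sem{\alpha}{V}$ on $W$.

The atomic and Boolean cases are clear. The modal cases hold because all successors of $W$ lie in $W\cup W'$. Let $\alpha=\mu X.\psi$ and $L=\sem{\alpha}{V}$. For $Y\subseteq W$ put
\[
f(Y)=W\cap\sem{\psi}{V[X\mapsto Y\cup(L\setminus W)]}.
\]
The set $W\cup W'$ is closed, and $L$ agrees with $V^*(X)$ on $W'$. So we may replace $L$ by $V^*(X)$ in this definition, which makes the valuation admissible. By induction, the loop computes $\emptyset,f(\emptyset),f^2(\emptyset),\dots$ on $W$. As $\Bad$ stays $0$ on $W$, its last iteration starts and ends with the least fixpoint $Y_0$ of $f$. Now $L\cap W$ is a fixpoint of $f$, so $Y_0\subseteq L\cap W$. The set $Y_0\cup(L\setminus W)$ is a prefixpoint of $\psi$: inside $W$ because $f(Y_0)=Y_0$, and outside $W$ by monotonicity. It therefore contains $L$, and $Y_0=L\cap W$. Greatest fixpoints are dual.

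Since the last iteration of each loop starts from the fixpoint, it follows, from $\varphi$ downwards, that the last call for each subformula starts with $V=V^*$.
\end{proof}

A \emph{sweep} of an attempt is one execution of the loop of \prog{Grow} or of a fixpoint loop. We name it by a tuple $\lambda\in[m]^d$. The first entry, which is at most $d$, says which loop it is. The other entries are the values of the enclosing loop variables, padded with zeros. For $a<m$, the \emph{layer} $A^\lambda_a$ consists of the nodes at distance exactly $a$ from $S$ in the case of \prog{Grow}, and of the members whose fixpoint variable changes in iteration $a$ otherwise. Tuples that name no sweep have empty layers. We call the sets $A^\lambda_{m-1}$ the \emph{last layers}.

\begin{lemma}\label{lem:layers}
In every attempt the following hold.
\begin{enumerate}
\item For each $\lambda$, the layers $A^\lambda_a$ are pairwise disjoint subsets of $U$. If $a\ge1$, every node of $A^\lambda_a$ is at distance less than $m^{d+1}$ from $A^\lambda_{a-1}$ in $G[U]$. In particular, all last layers are empty if $G$ has fewer than $m$ nodes.
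\item A node that reaches $S$ but no last layer is a member and ends with $\Bad=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This is clear for \prog{Grow}. During a sweep of a fixpoint with body $\psi$, the outer variables are fixed and $\prog{Eval}(\psi)$ computes a monotone function of $X$. So the successive values of $X$ form a chain, and the layers are disjoint. Since $m$ is large, $\prog{Eval}(\psi)$ executes fewer than $m^{d+1}$ assignments. Its result at $v$ thus depends only on the values of $X$ at distance less than $m^{d+1}$ in $G[U]$. If the results of iterations $a-1$ and $a$ differ at $v$, one of these values changed in iteration $a-1$.

(2) A shortest path from a non-member to $S$ passes through the last layer of \prog{Grow}. A member with $\Bad=1$ lies in a last layer itself.
\end{proof}

\subsection{Storing a counter in the layers}\label{sec:counter}

We would like layer $i$ to store bit $i$ of a counter. But a node may lie in different layers of many sweeps, and it cannot know which sweep will turn out to be long. We resolve this by giving each node at most two positions.

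Fix an attempt. In this subsection all distances are taken in $G[U]$. Order the pairs $(a,\lambda)\in[m]^{d+1}$ lexicographically. For $u\in U$, let $h(u)$ be the largest pair $(a,\lambda)$ with $\dist(u,A^\lambda_a)<m$. If there is none, $h(u)$ is a symbol $\bot$ below all pairs. For $i<m$ put
\begin{align*}
P_i&=\{u\mid h(u)=(a,\lambda)\text{ and }\dist(u,A^\lambda_a)=i\},\\
Q_i&=\{u\mid h(u)=(a,\lambda)\text{ and }u\in A^\lambda_i\}.
\end{align*}
The $P_i$ are pairwise disjoint, and so are the $Q_i$. With $\rho=m^{2d+3}$, the \emph{cells} are
\[
C_0=P_0\cup Q_0,\qquad C_i=\{u\in P_i\cup Q_i\mid\dist(u,C_{i-1})\le\rho\}\quad(0<i<m).
\]

\begin{lemma}\label{lem:cells}
Every node of a last layer reaches $C_{m-1}$. If $C_{m-1}\neq\emptyset$, then $G$ has at least $m/2$ nodes.
\end{lemma}
\begin{proof}
If $C_{m-1}\ne\emptyset$, all $m$ cells are nonempty, and a node lies in at most two of them. This gives the second claim. For the first, let $v$ be in a last layer and let $Y$ be the set of nodes that $v$ reaches in $G[U]$. We note:
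\begin{quote}
$(*)$ If $(u,u')$ is an edge of $G[U]$ and $h(u')>h(u)$, then $u'\in P_{m-1}$.
\end{quote}
Indeed, if $u'$ were within distance $m-2$ of the layer named by $h(u')$, we would have $h(u)\ge h(u')$.

Suppose first that $Y$ meets $P_{m-1}$. Choose $z\in Y\cap P_{m-1}$ with $h(z)$ largest, and a shortest path $z=z_{m-1},\dots,z_0$ to the layer named by $h(z)$. Then $h(z_i)\ge h(z)$ for all $i$. By $(*)$, the first node on the path with a larger value would lie in $P_{m-1}$, against the choice of $z$. So $h$ is constant on the path, and $z_i\in P_i$. By induction $z_i\in C_i$, and so $z\in C_{m-1}$.

Otherwise, by $(*)$, $h$ never increases along an edge in $Y$. We claim that if $u\in Y$, $h(u)=(a,\lambda)$ and $i\le a$, then $\dist(u,Q_i)\le\rho$. By Lemma~\ref{lem:layers}(1), $u$ is within distance $m^{d+2}$ of some $u'\in A^\lambda_i$, and $(i,\lambda)\le h(u')\le h(u)$. If $h(u')=h(u)$, then $u'\in Q_i$. If not, we repeat the step from $u'$, which is possible because the first entry of $h(u')$ is at least $i$. Each repetition lowers $h$, so there are at most $m^{d+1}$ steps. This proves the claim.

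At a node of $Q_i$, the first entry of $h$ is at least $i$. So the claim and induction on $i$ give $Q_i\cap Y\subseteq C_i$. Applied to $v$, the claim also shows that $Q_{m-1}\cap Y\neq\emptyset$.
\end{proof}

We next describe what the counter has to deliver. Fix a \emph{width} $\omega$. For a number $t\ge1$, called a \emph{tick}, put
\[
w(t)=\min\{\omega,\lfloor(\log t)/D\rfloor\}.
\]
The \emph{bound} of $t$ is $2^{w(t)}$, and $t$ is \emph{final} if $w(t)=\omega$. The \emph{digits} $i_0,\dots,i_{D-1}$ of $t$ are obtained by cutting its lowest $Dw(t)$ bits into blocks of length $w(t)$, with $i_0$ least significant.

\begin{definition}
The \emph{type} of tick $t$ for width $\omega$ and a number $y$ lists the truth values of all atoms, with the digits of $t$ as loop variables and with the bound and finality of $t$ as parameters. It also lists which digits equal $y$.
\end{definition}

There are finitely many types, and the set of types depends only on $D$. Finally, the \emph{delay} $x(v)$ of a member is defined by
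\[
x(v)=e(v)\ \text{ for }v\in S,\qquad x(v)=1+\min\{x(u)\mid u\in U\text{ a successor of }v\}\ \text{ for }v\in U\setminus S.
\]
If all entry delays are less than $m$, then $x(v)\le2m-2$.

\begin{proposition}\label{prop:serve}
There is a program \prog{Serve}, writing only to registers of its own, with the following property. Let it be executed repeatedly, each time after an attempt, and always with the same $m$, $S$, entry delays $e<m$ and registers of non-members. Let its own registers be $0$ at first. Then after the $t$-th execution a register $\reg{Next}$ marks $C_{m-1}$, and every $v\in C_{m-1}$ holds $x(v)\bmod2$ and the type of tick $t$ for width $\lfloor(m-1)/D\rfloor$ and the number $\lceil x(v)/2\rceil$.
\end{proposition}
\begin{proof}
\emph{Finding the cells.} Let $a$ and $\lambda$ be held in loop variables. To compute $A^\lambda_a$, repeat the attempt on scratch registers and without \prog{Invite}, and save the layer under a guard that compares the current loop and its indices with $(a,\lambda)$. This takes loop depth $d$. To compute $P_i$ and $Q_i$, run through all pairs $(a,\lambda)$ in increasing order. For each pair, the nodes with $\dist(u,A^\lambda_a)<m$ overwrite two registers with the truth values of $\dist(u,A^\lambda_a)=i$ and $u\in A^\lambda_i$. The last pair for which $u$ does so is $h(u)$. This takes depth $2d+1$. One more loop, containing a flood to distance $\rho$, computes $C_0,\dots,C_i$ in turn. Thus $P_i$, $Q_i$ and $C_i$ are available in depth $2d+4$.

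\emph{Reading and incrementing.} The counter has bits $b_0,\dots,b_{m-1}$. Bit $b_i$ is kept in a register $M_P$ at all nodes of $C_i\cap P_i$, and in a register $M_Q$ at all nodes of $C_i\cap Q_i$. No register holds two bits. The subroutine $\prog{Read}(i)$ floods the set
\[
C_i\cap\big((P_i\cap M_P)\cup(Q_i\cap M_Q)\big)
\]
to distance $m\rho$. It has depth $2d+4$, and it returns $b_i$ at every node of every $C_j$ with $j\ge i$.

To increment, set $\reg{Carry}:=1$ and do the following for $i=0,\dots,m-1$. Let $B$ be the result of $\prog{Read}(i)$. The nodes of $C_i$ replace their copies of $b_i$ by $B\oplus\reg{Carry}$, or by $B\vee\reg{Carry}$ if $i=m-1$. Then set $\reg{Carry}:=\reg{Carry}\wedge B$. Nodes of $C_i$ have read all lower bits correctly, so they all write the right value. After $t$ increments, $b_0,\dots,b_{m-2}$ are the lowest bits of $t$, and $b_{m-1}=1$ iff $t\ge2^{m-1}$.

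\emph{Finding the delays.} The sets $Y_j=\{v\in U\mid x(v)\le j\}$ are empty for $j<0$, and
\[
Y_j=Y_{j-1}\vee[e=j]\vee(\neg\reg{src}\wedge\Diamond Y_{j-1}).
\]
Two consecutive loops produce $Y_0,\dots,Y_{2m-1}$ in turn; the second omits the test. For a loop variable $y$, linear guards let us save $Y_{2y}\setminus Y_{2y-2}$, which is the set where $\lceil x/2\rceil=y$. The union of the sets $Y_{2y+1}\setminus Y_{2y}$ is the set where $x$ is odd.

\emph{Computing the type.} \prog{Serve} increments once and then computes the type. Nodes of $C_{m-1}$ read all bits correctly, and a quantifier over $[m]$ costs one loop and one register. We loop over $w<m$ and keep the results for the one $w$ such that some $b_p$ with $p\ge Dw$ is set and no $b_p$ with $p\ge Dw+D$ is. This $w$ is $w(t)$, and $t$ is final iff $Dw+D\ge m$. For $q<w$, bit $q$ of digit $i_f$ is $b_{fw+q}$. It is read in a loop over $p$ with the guard $p=fw+q$.

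Consider an atom $\sum_fa_fi_f+a\,2^w+a'\ge0$. Put $\kappa_0=a'$ and $\kappa_{q+1}=\lfloor(\kappa_q+\sum_fa_fb_{fw+q})/2\rfloor$. Then $\kappa_w=\lfloor(a'+\sum_fa_fi_f)/2^w\rfloor$, so the atom holds iff $\kappa_w+a\ge0$. As $|\kappa_q|\le D^2$, one loop over $q$ and finitely many registers suffice.

For a loop variable $y$, we have $i_f=y$ iff, for all $q<m$, bit $q$ of $y$ is $1$ exactly when $q<w$ and $b_{fw+q}=1$. Bit $i_g$ of $i_f$ is $1$ iff some $y<w$ has $i_g=y$ and $b_{fw+y}=1$. Lastly, $i_f=\lceil x(v)/2\rceil$ iff some $y<m$ has $i_f=y$ and $v\in Y_{2y}\setminus Y_{2y-2}$.

The entries of the type are treated one after another. At most four loops, over $w,y,q,p$, surround any call of \prog{Read}. So the depth is at most $2d+8=c$, and all guards have the permitted form.
\end{proof}

The length of \prog{Serve} depends on $D$, but its depth does not. This is why the same program can be used on every level.

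\subsection{The tower algorithm}\label{sec:tower}

We describe the algorithm in an intermediate model that runs in synchronous rounds $1,2,\dots$. Round $2^k(2s+1)$ is called a \emph{$k$-round}, and it is an \emph{even} $k$-round if $s$ is even. If $\tau$ is a multiple of $2^{k+1}$, the $k$-round $\tau+2^k(2s+1)$ is \emph{slot $s$ after $\tau$} on level $k$, for $s=0,1,\dots$.

\begin{definition}
In a \emph{tiered automaton}, each node holds a \emph{header} and a nonempty list of \emph{records}, numbered from $0$. Headers and records come from fixed finite sets. Initially a node has a header and record~$0$, both determined by its label.

In a $k$-round, each node shows its header and its record $k$, if it has one. A node without record $k$ does nothing else. A node with record $k$ learns how many successors show each value, counted up to a fixed constant. It applies a fixed function to these counts, its header, its record $k$ and its record $k+1$ (or the fact that there is none). The function updates the header and these records, and may append record $k+1$ if it is missing.

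The automaton is \emph{regular} if, on every graph and for every $k$, record $k+1$ is appended only in even $k$-rounds.
\end{definition}

Record $k$ holds the registers of \emph{level} $k$. Every level repeatedly executes the program
\[
\prog{Phase}:\qquad
\begin{aligned}[t]
&\prog{Grow};\ \Bad:=0;\ \prog{Eval}(\varphi);\\
&\Res_\alpha:=R_\alpha\text{ for each }\alpha;\ \Done:=\neg\Bad;\\
&\text{if }\neg\reg{final}\text{ then }\Done:=0;\\
&\text{if }\reg{final}\text{ then }\{\prog{Serve};\ \prog{Post}\}.
\end{aligned}
\]
Let $\ell$ be its number of instructions and loops. Level $k$ has width $w_k$ and largest bound $m_k=2^{w_k}$, where $w_{k+1}=\lfloor(m_k-1)/D\rfloor$. We take $w_0$ so large that $m_0$ exceeds $\ell$, $4D$ and the threshold for bounds, and that for all $k$
\begin{equation}\label{eq:growth}
m_{k+1}\ge m_k^2\qquad\text{and}\qquad m_{k+1}/(2D)\ge2^{m_k/(2D)}.
\end{equation}
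A level tries the bounds $m_0,2m_0,4m_0,\dots$ before it settles on $m_k$. This is what keeps the running time polynomial.

\begin{lemma}\label{lem:dispatch}
There is a finite transducer, the \emph{dispatcher}, with the following behaviour for every $k$. It reads the types of the ticks $1,2,\dots$ for width $w_k$ and a number $e$. It outputs the instructions of $2^D-1$ non-final executions of \prog{Phase} for each bound $m_0,2m_0,\dots$ below $m_k$, followed by infinitely many final executions with bound $m_k$, together with the values of their tests $[e=i]$. Moreover:
\begin{enumerate}
\item after an instruction with bound $m$, the next one comes at least $m$ ticks later;
\item the first execution with bound $m$ ends before tick $2m^D$;
\item the $j$-th \prog{Post} is output at tick $(j+1)m_k^D-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
An execution of an instruction inside $r$ loops has an address $(p_0,j_1,p_1,\dots,j_r,p_r)$. The $j$'s are the values of the loop variables, and the $p$'s, all less than $\ell$, are the positions in the successive sequences. Pad the address with zeros to length $2c+1=D-1$ and append $m-1$. As an exception, \prog{Post} gets the address $(m-1,\dots,m-1)$. Then the instructions of \prog{Phase} are executed in the lexicographic order of their addresses.

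The dispatcher ignores the ticks below $m_0^D$. The other ticks fall into blocks $jm^D,\dots,(j+1)m^D-1$ with a common bound $m$, where $1\le j<2^D$ if $m<m_k$, and $j\ge1$ if $m=m_k$. Within a block, $(i_{D-1},\dots,i_0)$ runs through $[m]^D$ in order. The dispatcher outputs an instruction when this tuple is its address and its guard holds.

The type gives the values of guards and tests, and says which digits are $0$ or $m-1$. It remains to know $\min\{i_f,\ell\}$ for each $f$, and these values can be maintained in a finite state. Either all digits are $0$, or the lowest nonzero digit has just grown by one and the higher digits are unchanged. Claims (2) and (3) are now immediate. Claim (1) holds because both ticks are congruent to $-1$ modulo $m$.
\end{proof}

We call these executions of \prog{Phase} \emph{phases}. Besides the registers and the flags $\reg{src}$ and $\reg{mem}$, a record holds an \emph{inbox} for one type, a state of the dispatcher, the last instruction executed, its serial number modulo~$3$, and two bits for the timing in rules R4 and R5 below. In a new record the registers $\Res_\alpha$ are copied from the preceding record, and everything else is $0$ or empty. The header holds the label and a copy of $\Done$ and all $\Res_\alpha$ from the node's last record. On level $k$, a node without record $k$ counts as a non-member, with the values $\Res_\alpha$ of its header.

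The \emph{tower algorithm} applies the following rules to record $k$ in each $k$-round.
\begin{enumerate}
\item[R1.] If the inbox holds a type, the node removes it and feeds it to the dispatcher. The node is a source and a member from then on. It executes the instruction that the dispatcher outputs, if any, and then advances its serial number.
\item[R2.] If a member that is not a source sees a member whose serial number is one ahead of its own, it executes that member's last instruction and advances its serial number.
\item[R3.] If a non-member sees a member with $Z=1$ whose last instruction is \prog{Invite}, it becomes a member and copies that instruction and serial number.
\item[R4.] If a member with $\reg{Next}=1$ executes \prog{Post}, it puts the type computed by \prog{Serve} into the inbox of record $k+1$, appending that record if necessary. It does so at once if \prog{Serve} found its delay to be even, and in the next $k$-round otherwise.
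\item[R5.] A node that has appended record $k+1$ \emph{calls} in every second $k$-round thereafter. A node that lacks record $k+1$ and sees a call appends it.
\end{enumerate}

Put $g_0=1$, $g_{k+1}=m_k^Dg_k/2$ and $T_k=2^{k+1}g_k$, so that $T_{k+1}=m_k^DT_k$. A tick of level $k$ will last $T_k$ rounds, that is, $g_k$ slots. On level~$0$ every node supplies its own inbox: it reads the type of tick $t$, for width $w_0$ and the number $0$, in slot $0$ after $(t+1)T_0$. This sequence of types is eventually periodic, so a finite counter in the header can produce it.

\begin{proposition}\label{prop:levels}
On every graph there are sets $S_k$, with $S_0$ the set of all nodes, and numbers $e_k(v)<\min\{m_k,g_k\}$ for $v\in S_k$, such that the following hold for all $k$.
\begin{enumerate}
\item The sources of level $k$ are the nodes of $S_k$. For each $t\ge1$, source $v$ reads the type of tick $t$, for width $w_k$ and the number $e_k(v)$, in slot $e_k(v)$ after $(t+1)T_k$. It reads nothing else.
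\item Only nodes that reach $S_k$ get record $k$, and for $k\ge1$ they get it in an even $(k-1)$-round. If a node has record $k$ in some $k$-round, all its predecessors have it in the next $k$-round.
\item Once some node has record $k$, the values $\Res_\alpha$ that a node presents on level $k$ stay constant as long as it is a non-member of that level.
\item Level $k$ correctly executes the phases of Lemma~\ref{lem:dispatch}, starting with $U=S=S_k$ and $e=e_k$. An instruction with bound $m$ that is output at tick $t$ has been executed by all members before round $(t+1+m)T_k$, and hence before any member executes the next instruction.
\item $S_{k+1}$ is the cell $C_{m_k-1}$ of the final phases of level $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k=0$, claims (1)--(3) hold with $e_0=0$. Assume them for $k$. We prove (4) for $k$, take (5) as the definition of $S_{k+1}$, and prove (1)--(3) for $k+1$. If $S_k$ is empty, no node ever has record $k$ and there is nothing to prove.

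\emph{Claim (4).} Since $e_k<g_k$, all of $S_k$ are members before the first instruction is output. We use induction on the instructions. Consider one with bound $m$ that is output at tick $t$, and count slots from $(t+1)T_k$. All members start with the same serial number. Both before and after the instruction, the intended set $U$ consists of all nodes up to some distance less than $m$ from $S_k$.

The sources execute the instruction by slot $g_k-1$. By R2, a member at distance $\delta$ from $S_k$ executes it by slot $g_k-1+\delta$. If the instruction is \prog{Invite}, then R3 admits exactly the intended nodes, within the same time bound; they have record $k$ in time by (2). All this is over by slot $g_k+m-2<mg_k$. By Lemma~\ref{lem:dispatch}(1), no source executes the next instruction before slot $mg_k$. Hence only two consecutive serial numbers are present at any time, and each member executes the instruction exactly once.

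An assignment does not read its target register at other nodes, and the values presented by non-members are constant by (3). So its result is that of a parallel execution. This proves (4).

\emph{Claim (1) for $k+1$.} After the first final \prog{Grow}, the set $U$ no longer changes. From then on, R1 and R2 make member $v$ execute each instruction exactly in slot $x(v)$. All final phases perform the same attempt, so Proposition~\ref{prop:serve} applies. For $v\in S_{k+1}$ put $e_{k+1}(v)=\lceil x(v)/2\rceil$. This is less than $m_k\le\min\{m_{k+1},g_{k+1}\}$.

By Lemma~\ref{lem:dispatch}(3), $v$ executes the $j$-th \prog{Post} in slot $x(v)$ after $\tau=(j+1)m_k^DT_k=(j+1)T_{k+1}$. By R4 it delivers the type of tick $j$ in slot $2y$, where $y=e_{k+1}(v)$. That is round $\tau+2^k(4y+1)$. The next $(k+1)$-round is $\tau+2^{k+1}(2y+1)$, which is slot $y$ after $\tau$ on level $k+1$, as required.

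\emph{Claim (2) for $k+1$.} Since $2^{k+2}$ divides $\tau$, the deliveries just described take place in even $k$-rounds. By induction on time, so do all calls and all appending under R5, and only nodes that reach $S_{k+1}$ get the record. Suppose that $u$ appends record $k+1$ in round $r$. By (2) for $k$, its predecessors have record $k$ when $u$ calls in round $r+2^{k+2}$. So they have record $k+1$ in round $r+2^k+2^{k+2}$, which is the second $(k+1)$-round after $r$.

\emph{Claim (3) for $k+1$.} The first record $k+1$ appears at the first \prog{Post} of level $k$. By then all members of level $k$ have written $\Res_\alpha$ and $\Done$ in a final phase, and later phases rewrite the same values. The values of the other nodes are constant by (3) for $k$. A non-member of level $k+1$ presents just these values, either in its header or as copies in record $k+1$.
\end{proof}

\begin{proposition}\label{prop:tower}
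The tower algorithm is regular, and on a graph with $n$ nodes the following hold.
\begin{enumerate}
\item No node ever has more than $1+\log^*n$ records.
\item If after some round all headers have $\Done=1$, then $\Res_\alpha$ in the headers marks $\sem{\alpha}{V^*}$, for all $\alpha$.
\item Such a round occurs among the first $O(n^{3D})$ rounds.
\end{enumerate}
\end{proposition}
\begin{proof}
Regularity is part of Proposition~\ref{prop:levels}(2).

(1) If $S_k\ne\emptyset$ and $k\ge1$, then $m_{k-1}\le2n$ by Lemma~\ref{lem:cells}. By \eqref{eq:growth}, $m_{k-1}/(2D)$ is at least a tower of $k$ twos. Hence $k\le\log^*n$.

(2) Let $W_k$ be the set of nodes whose last record is record $k$. A node of $W_k$ has $\Done=1$ on level $k$. It is therefore a member and has taken part in at least two $k$-rounds. By Proposition~\ref{prop:levels}(2), its predecessors have record $k$. So each set $W_0\cup\dots\cup W_k$ is closed.

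We use induction on $k$, with $W=W_k$ and $W'=\bigcup_{j<k}W_j$. The members of level $k$ are at most one instruction apart, and a non-final phase resets $\Done$ directly after setting it. So the nodes of $W$ all hold the results of the same non-final phase, or they all hold the common results of the final phases. The attempt of that phase ended with $\Bad=0$ on $W$. The nodes of $W'$ were non-members. By Proposition~\ref{prop:levels}(3) they presented their current values $\Res_\alpha$, which are correct by induction. Lemma~\ref{lem:correct} now gives the claim on $W$.

(3) Let $K$ be largest with $S_K\neq\emptyset$. Let $m$ be the first bound of level $K$ that exceeds $n$, or $m_K$ if there is none. In the first phase with bound $m$, all last layers are empty. This follows from Lemma~\ref{lem:layers}(1) if $m>n$, and from Lemma~\ref{lem:cells} and $S_{K+1}=\emptyset$ otherwise. Consider the round in which the last member executes $\Done:=\neg\Bad$ in this phase. By Lemma~\ref{lem:layers}(2), every node that reaches $S_K$ then has $\Done=1$ in its header.

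For any other node $v$, let $k<K$ be largest such that $v$ reaches $S_k$. Then $v$ has no record $k+1$. By Lemma~\ref{lem:cells}, $v$ reaches no last layer of the final phases of level $k$. By Lemma~\ref{lem:layers}(2), it has had $\Done=1$ on level $k$ ever since the first of these phases set it, which was before level $k+1$ began.

Finally, $m\le\max\{m_0,2n\}$, and \eqref{eq:growth} gives $T_K=2\prod_{k<K}m_k^D\le2(2n)^{2D}$. By Lemma~\ref{lem:dispatch}(2) and Proposition~\ref{prop:levels}(4), the round in question comes before $(2m^D+m)T_K=O(n^{3D})$.
\end{proof}

\subsection{Implementing the tower algorithm in a halting recurrent GNN}\label{sec:implement}

Nodes with different numbers of records must stay in step. A node therefore has to find the record for the current round in constant time, however long its list is.

\begin{lemma}\label{lem:hanoi}
Every node of a regular tiered automaton can be simulated by a finite control with four binary stacks, using the same fixed number of steps for each round. The height of the stacks is linear in the node's number of records.
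\end{lemma}
\begin{proof}
Three stacks, the \emph{pegs}, are indexed by $\mathbb Z/3\mathbb Z$ and hold the records, with smaller numbers nearer the top. Imagine that all records exist from the start on peg~$0$, and that record $j$ moves by $(-1)^j$ in every $j$-round. We keep each existing record on the peg that this rule prescribes.

Consider round $2^k(2s+1)$ and put $\varepsilon=(-1)^k$. Record $k$ moves from peg $\varepsilon s$ to peg $\varepsilon(s+1)$. A record $j<k$ has moved $2^{k-j-1}(2s+1)$ times. Since $2\equiv-1\pmod3$, it is on peg $-\varepsilon(2s+1)=\varepsilon(s+2)$, the third peg. Record $k+1$ has moved $\lceil s/2\rceil$ times, so it is on peg $\varepsilon s$ if $s$ is even and on peg $\varepsilon(s+1)$ if $s$ is odd.

Hence record $k$ is on top of its peg, and moving it keeps the pegs sorted. Once it has been lifted, record $k+1$ is on top of its peg too, if it exists. By regularity, a newly appended record $k+1$ belongs on the peg that record $k$ has just left empty.

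It remains to locate these pegs. A \emph{block} is a maximal interval of records that lie on one peg. We flag the last record of each block. The fourth stack lists the pegs of the blocks, with the block of record~$0$ on top. The control knows the parity of the round number, and so whether $k=0$. If $k=0$, the first entry gives the peg of record $k$, which moves by $+1$. If $k\ge1$ and there is only one entry, the node has no record $k$. Otherwise record $k$ begins the second block, and it moves to the peg that differs from the first two entries. The flag of record $k$ and the next entry tell whether record $k+1$ exists, and where.

Moving record $k$, and possibly appending record $k+1$, affects only the flags of these two records and the first three entries of the list. So a round needs a bounded number of stack operations. We code records and entries by binary words of fixed length, and insert idle steps so that all nodes show their values in the same step.
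\end{proof}

\begin{lemma}\label{lem:relu}
Let every node run the same machine with a finite control and finitely many binary stacks. Suppose that a step depends on the control state, the tops of the stacks, and the numbers of successors in each control state, counted up to a constant. Then one iteration of a simple recurrent GNN simulates one step. If the stacks have height at most $s$, all features are multiples of $4^{-s}$ in $[0,1]$.
\end{lemma}
\begin{proof}
Let $\sigma(z)=\ReLU(z)-\ReLU(z-1)$. Encode the control state by a one-hot vector. Following \cite{ss}, encode a stack $a_1a_2\dots a_s$, with $a_1$ on top, by $z=\sum_i(2a_i+1)4^{-i}$. Then $\sigma(4z)$ says whether the stack is nonempty, and $\sigma(4z-2)$ is its top bit. If $N$ is the sum of a one-hot coordinate over the successors, then $\sigma(N-j+1)$ says whether $N\ge j$.

The next control state, and the indicator $b_o$ of each stack operation $o$, are Boolean functions of these finitely many bits. So a ReLU network computes them. Leaving the stack alone, pushing $a$ and popping give the values
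\[
z_o=z,\qquad z_o=(z+2a+1)/4,\qquad z_o=4z-2\sigma(4z-2)-1.
\]
Each of them is at most $1$, and the selected one lies in $[0,1]$. The new stack is therefore $\sum_o\sigma(z_o+b_o-1)$.
\end{proof}

This network uses only sums of Boolean coordinates, and only up to a constant. Its run is thus unchanged if the sums saturate at that constant, so no further precision is hidden in the aggregation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tower algorithm is regular, so Lemmas~\ref{lem:hanoi} and~\ref{lem:relu} turn it into a simple recurrent GNN that spends a constant number of iterations on each round. Add two Boolean coordinates that are functions of the control state. The halting coordinate is $1$ iff a round has just ended and the header has $\Done=1$. The output coordinate is the header's $\Res_\varphi$. By the three parts of Proposition~\ref{prop:tower}, the GNN has precision $O(\log^*n)$, its output is correct when it halts, and it halts within $O(n^{3D})$ iterations.
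\end{proof}

The theorem extends to a larger logic. Whenever $\psi$ is a sentence, allow $\mathsf E\psi$ and $\neg\mathsf E\psi$ as formulae, where $\mathsf E\psi$ holds iff some node of the graph satisfies $\psi$. These operators may be nested. Already $\mathsf Ep$ is not definable in \mml, since its value at a node depends on nodes that it cannot reach.

\begin{corollary}\label{cor:global}
Theorem~\ref{thm:main} holds for all sentences of this extension.
\end{corollary}
\begin{proof}
List the subformulae $\mathsf E\psi_1,\dots,\mathsf E\psi_s$ of $\varphi$, inner ones first. For $b\in\{0,1\}^s$, obtain \mml{} sentences $\varphi^b$ and $\psi_i^b$ by replacing each outermost $\mathsf E\psi_j$ by the truth value $b_j$. Run the tower algorithm for the conjunction of all these sentences. After each round, insert one iteration for each $b$, in lexicographic order. A node raises its halting bit only in these iterations. It does so in iteration $b$ iff $\Done=1$ and $\Res_{\psi_i^b}=0$ for all $i$ with $b_i=0$. Its output is then $\Res_{\varphi^b}$.

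Consider the first round after which all nodes have $\Done=1$; the GNN cannot halt earlier. Let $b^*$ list the true values of the $\mathsf E\psi_i$. All nodes raise their bits for $b^*$. If $b$ precedes $b^*$ and $i$ is the first position where they differ, then $b_i=0$, $b_i^*=1$ and $\psi_i^b=\psi_i^{b^*}$. Some node satisfies this sentence and does not raise its bit. So the GNN halts at $b^*$, with the correct output.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Simple halting recurrent GNNs do not need counters of logarithmic length to evaluate nested and alternating fixpoints. A graph on which an iteration takes long contains enough distinguishable nodes to do the counting, and $O(\log^*n)$ bits per node suffice to organise them. The result concerns expressiveness: the dimension of our network is a large function of the formula, and the exponent of its running time is larger than in \cite{bollen}.

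We have not shown that $\log^*n$ is optimal. Does constant precision suffice on all directed graphs, already for the sentence $\nu X.\mu Y.((p\wedge\Diamond X)\vee\Diamond Y)$? In our construction one node may have to relay messages for all levels at once, so a positive answer seems to need a different idea.

Our network halts but does not converge, because the lower levels keep counting for readers that they cannot see. It is natural to ask whether the same precision can be combined, on directed graphs, with convergence of all feature vectors in the sense of \cite{bv}.

\end{document}
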